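# The Logical Complexity of Fast and Steady Inquiry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulte characterized the inductive problems that can be solved with at most $n$ retractions, and those that can be so solved by a data-minimal method, one whose convergence time is undominated. I show that the second characterization cannot be made logically simpler. For Borel problems with real-valued observations and hypotheses, the first property is $\Pi^1_1$ for every $n$ and is always witnessed by a Borel method. The second is $\Sigma^1_{2n+1}$-complete for each $n\ge1$, even when $n+1$ observations reveal the truth. Among these problems is an explicit version of Goodman's Riddle in which all efficient methods agree on whether to project green or grue, but ZFC, if consistent, does not decide which. The claim that every Borel problem with an efficient method has a projective one is equivalent to projective uniformization. For Borel problems with countably many evidence items or countably many hypotheses, the complexity is at most $\Pi^1_2$. For finite problems with binary evidence, given by circuits, the second property is $\Sigma^p_{2n-1}$-complete for each $n\ge2$.

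## 1. How Hard Is Means-Ends Analysis?

An inquirer who wants the truth may also want to reach it early, and to take back little on the way. Means-ends epistemology derives norms of inference from such aims. Its best-known success concerns Goodman's Riddle [Goodman 1983]. When every critical time is allowed, the only method that is reliable, undominated in speed, and optimal in worst-case retractions projects "all emeralds are green" [Schulte 1999, Prop. 11, with Kelly].

Behind this result stand two general theorems. Retractions are forced on a reliable method by structures that Schulte calls *feathers*. They are forced on a fast reliable method by *data-minimal feathers*, whose definition has one more clause. One might hope to replace that clause by something as simple as the rest, and to extract an explicit efficient rule from any explicit problem that has one.

This paper shows that neither can be done in general. Speed and steadiness are each logically tame. When they are combined, every further retraction adds two alternating quantifiers, and these cannot be eliminated. As a result, any sentence of second-order arithmetic can be turned into the question whether an efficient inquirer should project green or grue.

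Several lines of earlier work are close. Schulte, Luo and Greiner proved that a fastest retraction-optimal learner for Bayes nets is NP-hard to compute [Schulte *et al.* 2010]. Computable learnability has been located in the arithmetical hierarchy [Beros 2014]. Statistical learnability can be independent of ZFC [Ben-David *et al.* 2019], even for proper learning from positive examples [Ben-David *et al.* 2026]. Suitably measurable online prediction problems, when solvable, have universally measurable solutions [Bousquet *et al.* 2021]. The contribution here is an exact hierarchy, indexed by the number of retractions, together with its consequences for what efficient methods recommend and whether they can be defined.

## 2. Discovery Problems

Let $E$ be a set of evidence items. A **data stream** is a member $\varepsilon$ of $E^\omega$, and $\varepsilon|k$ is its initial segment of length $k$. The symbol $*$ denotes concatenation.

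**Definition 1.** *A **discovery problem** is a pair $P=(K,h)$, where $K\subseteq E^\omega$ is nonempty and $h:K\to\Theta$ assigns to each stream its correct hypothesis.*

For a finite sequence $e$, let $K[e]$ be the set of streams in $K$ that extend $e$. Call $e$ **possible** if $K[e]\neq\emptyset$. The hypotheses in $A(e)=h(K[e])$ are **live** at $e$, and the others are **dead**.

A **method** is a function $\delta:E^{<\omega}\to\Theta\cup\{?\}$. Its **convergence time** on $\varepsilon$ is the least $k$ such that $\delta(\varepsilon|j)=h(\varepsilon)$ for all $j\ge k$. It **retracts** whenever it outputs a hypothesis and then outputs something else.[^1]

**Definition 2.** *A method is **reliable** if it converges on every stream in $K$. It is **data-minimal** if it is reliable and no reliable method converges at least as early on all streams in $K$ and earlier on some.*

*Let $\mathrm{mc}(P)$ be the least worst-case number of retractions of a reliable method, and $\mathrm{dm}(P)$ the least such number for a data-minimal method. Either may be $\infty$.*

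*If $\mathrm{dm}(P)$ is finite, a data-minimal method that attains it is **efficient**. It is **fully efficient** if also $\mathrm{dm}(P)=\mathrm{mc}(P)$.*

Here is Schulte's definition of a data-minimal feather in this notation.

**Definition 3.** *Define $F_n$ and $V_n$ by recursion.*

1. *$F_0(e,\theta)$ holds iff $h(\varepsilon)\ne\theta$ for some $\varepsilon\in K[e]$.*
2. *$V_n(e)$ holds iff $e$ is possible and $F_n(e,\theta)$ holds for every $\theta\in A(e)$.*
3. *$F_{n+1}(e,\theta)$ holds iff*
   - *(a) for some $\varepsilon\in K[e]$ with $h(\varepsilon)\neq\theta$, we have $F_n(\varepsilon|k,h(\varepsilon))$ for all $k\ge|e|$; or*
   - *(b) for some $e'\supseteq e$, we have $\theta\notin A(e')$ and $V_n(e')$.*

**Theorem 4** [Schulte 1999, Theorems 8 and 17].

1. *A reliable method $\delta$ is data-minimal iff for every possible $e$ there is $\tau\in K[e]$ with $\delta(\tau|k)=h(\tau)$ for all $k\ge|e|$.*
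2. *Let $\theta\in A(e)$. The problem $(K[e],h)$ has a data-minimal method that begins with $\theta$ and retracts at most $n$ times iff $F_n(e,\theta)$ fails.*

In particular, a data-minimal method always conjectures a live hypothesis. Call the least $n$ in part 2 the **cost** $c(e,\theta)$, with $c(e,\theta)=\infty$ if there is none. Let $v(e)$ be the least cost of a live hypothesis at $e$. Thus, for $\theta$ live at $e$,
$$F_n(e,\theta)\iff c(e,\theta)>n,\qquad V_n(e)\iff v(e)>n,\qquad \mathrm{dm}(P)=v(\emptyset).$$

A problem has **deadline** $d$ if $h(\varepsilon)$ depends only on $\varepsilon|d$. Then $\mathrm{mc}(P)=0$, since a method can wait. For such problems costs obey a simple recursion.

**Lemma 5.** *Let $\theta\in A(e)$.*

1. *Let $e'\supseteq e$ be possible. If $\theta$ is live at $e'$, then $c(e,\theta)\ge c(e',\theta)$. Otherwise $c(e,\theta)\ge 1+v(e')$.*
2. *If $P$ has deadline $d$ and $|e|\le d$, then, with $\max\emptyset=0$,*
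$$c(e,\theta)=\max\{1+v(e'): e'\supseteq e\text{ is possible and }\theta\notin A(e')\}\le d-|e|.$$
3. *If $P$ has a deadline, then $\mathrm{dm}(P)$ is the least worst-case number of retractions of a method that always conjectures a live hypothesis.*

To measure the difficulty of these notions, we need problems whose own descriptions are simple. A problem is **Borel** if $E$ and $\Theta$ are Polish spaces and $K$ and $h$ are Borel. A family of problems $(P_a)_{a\in\mathbb R}$, with common $E$ and $\Theta$, is Borel if $K_a$ and $h_a$ are Borel jointly in $a$ and the stream.

Recall that the $\Sigma^1_1$, or analytic, sets are the projections of Borel sets. The $\Pi^1_k$ sets are the complements of $\Sigma^1_k$ sets, and the $\Sigma^1_{k+1}$ sets are the projections of $\Pi^1_k$ sets. These **projective** classes form a strict hierarchy. Each is closed under countable unions, countable intersections and Borel substitution [Kechris 1995, §37].

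## 3. Riddles with Quantifiers

The lower bounds rest on one construction. Treating quantifiers as moves in a game is a familiar idea [Stockmeyer 1976]. The obstacle here is that the background knowledge is fixed in advance and cannot refer to the inquirer's conjectures.

Let $M$ be a nonempty set, $n\ge1$, and $R\subseteq M^{2n+1}$. Put
$$Q_R(x_1)\iff\forall y_1\,\exists x_2\,\forall y_2\cdots\exists x_n\,\forall y_n\,\exists z\;R(x_1,y_1,\dots,x_n,y_n,z).$$
Call $R$ **true** if $Q_R(x)$ holds for some $x$.

I define a problem $G_n(R)$ by listing finite **records** and their hypotheses. Its streams are the records followed by blanks forever. Items of different kinds carry tags that keep them distinct.

**3.1. The One-Retraction Riddle.** For $n=1$ there are two kinds of record, with $x,y,z\in M$ and $i,j\in\{0,1\}$:

1. $\langle (y,j),i\rangle$, with hypothesis $O_{ij}$;
2. $\langle (y,j),(x,z)\rangle$, allowed when $R(x,y,z)$, with hypothesis $H_x$.

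The first observation never settles the question. So an inquirer with one retraction to spend needs an opening conjecture that survives every first observation. The hypothesis $H_x$ does so just in case $\forall y\,\exists z\,R(x,y,z)$.

**3.2. The Iterated Riddle.** For $n>1$, the first observation $p$ is either a pair $(x,y)\in M^2$ or one of two special items $\bot_0,\bot_1$. Let $R_p=\{w:R(x,y,w)\}$ in the first case and $R_p=\emptyset$ in the second. The records are:

1. $p$ followed by a record of $G_{n-1}(R_p)$; if that record has hypothesis $\theta$, the new one has hypothesis $(p,\theta)$;
2. $\langle p,\mathrm{exit}(x)\rangle$, allowed unless $p$ has the form $(x,y)$, with hypothesis $H_x$.

The exits remove the obstacle. If the inquirer conjectures $H_x$, the only first observations that refute her are the pairs $(x,y)$. To force a retraction at once, nature must copy her choice of $x$ into the data.

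**Lemma 6.** *The problem $G_n(R)$ has deadline $n+1$. Every hypothesis live at $\emptyset$ has cost $n$ or $n+1$ there. Those of cost $n$ are exactly the $H_x$ such that $Q_R(x)$. Hence $\mathrm{dm}(G_n(R))$ is $n$ if $R$ is true, and $n+1$ otherwise.*

If $M$ is Polish and $R$ is Borel, then $G_n(R)$ is Borel, uniformly in any parameters of $R$. Its spaces of items and hypotheses are finite disjoint unions of finite powers of $M$.

## 4. Steadiness Alone and Speed Alone

Schulte's characterization of $\mathrm{mc}(P)\le n$ places no restriction on methods. For Borel problems it can be improved: Borel methods do as well as arbitrary ones.

**Theorem 7.** *Let $n\ge0$.*

1. *For every Borel family, $\{a:\mathrm{mc}(P_a)\le n\}$ is $\Pi^1_1$.*
2. *Every Borel problem with $\mathrm{mc}(P)\le n$ has a reliable Borel method with at most $n$ retractions.*
3. *Every such problem also has a universally measurable data-minimal method.*

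The method in part 3 need not respect the bound on retractions. The proof uses a derivative of the kind familiar from [Hertling 1996] and [Luo and Schulte 2006], made Borel by a reflection argument.

## 5. The Complexity of Fast and Steady Inquiry

**5.1. Real-Valued Evidence.** Once both aims are imposed, the complexity grows with the number of retractions.

**Theorem 8.** *Let $n\ge1$. The sets $\{a:\mathrm{dm}(P_a)\le n\}$, for Borel families $(P_a)$, are exactly the $\Sigma^1_{2n+1}$ subsets of $\mathbb R$. Each arises from a family with deadline $n+1$.*

The upper bound is read off Definition 3, so Schulte's characterization has the least possible projective complexity. In particular, data-minimal feathers cannot be replaced by countable configurations of streams satisfying a Borel condition, since the presence of such a configuration is $\Sigma^1_1$. The deadline is also the shortest possible, because deadline $n$ implies $\mathrm{dm}(P)\le n$.

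The full hierarchy requires uncountably many evidence items and uncountably many hypotheses.

**Proposition 9.** *Consider a Borel family in which $E$ is countable, or $\Theta$ is countable, or every set $A(e)$ of every problem is closed in $\Theta$. Then $\{a:\mathrm{dm}(P_a)\le n\}$ is $\Pi^1_2$ for every $n$.*

**5.2. Binary Evidence.** The alternation of quantifiers reappears in finite problems with just two kinds of observation. A **circuit problem** is given by a Boolean circuit that maps each $w\in\{0,1\}^d$ either to "impossible" or to the name of the hypothesis correct on streams beginning with $w$. If every $w$ is impossible, put $\mathrm{dm}=0$.

**Theorem 10.** *For each fixed $n\ge2$, deciding whether a circuit problem has $\mathrm{dm}(P)\le n$ is complete for the level $\Sigma^p_{2n-1}$ of the polynomial hierarchy. With $n$ part of the input, it is PSPACE-complete.*

Schaefer proved related completeness results for the Vapnik–Chervonenkis dimension and for online mistake bounds [Schaefer 1999, Schaefer 2000].

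## 6. Green or Grue?

Fix a critical time $t\ge2$. Let $\gamma_0$ be the stream of green emeralds, with hypothesis "all emeralds are green". Let $\gamma_1$ be green before time $t$ and blue from then on, with hypothesis "all emeralds are grue".

Now allow either regularity to break down. Given problems $P_0$ and $P_1$, add the streams
$$\gamma_i|k\;*\;!\;*\;\varepsilon\qquad(i\in\{0,1\},\ k\ge t,\ \varepsilon\in K_i),$$
with hypotheses $(i,k,h_i(\varepsilon))$. The new item "!" announces an anomaly, whose investigation is the problem $P_i$. Call the result the **Riddle with anomalies $P_0,P_1$**.

Efficiency favours the regularity whose breakdown would be harder to investigate. That is the side on which the inquirer has no retraction to spare.

**Lemma 11.** *Suppose that $\mathrm{dm}(P_i)=m+1$ and $\mathrm{dm}(P_{1-i})=m$, with $m$ finite. Then the Riddle with anomalies $P_0,P_1$ has $\mathrm{dm}=m+2$. Every efficient method conjectures $h(\gamma_i)$ on every initial segment of $\gamma_i$.*

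Call a relation on real tuples **elementary** if it is a finite Boolean combination of conditions "$q(u)>0$" and "$q(u)$ is an integer", where each $q$ is a polynomial with integer coefficients.

**Theorem 12.** *From a sentence $\varphi$ of second-order arithmetic one can compute $n$ and elementary relations $R_0,R_1$ such that ZFC proves the following about the Riddle with anomalies $G_n(R_0),G_n(R_1)$.*

1. *It has efficient methods.*
2. *If $\varphi$ holds, all of them conjecture "all emeralds are green" before time $t$.*
3. *If $\varphi$ fails, all of them conjecture "all emeralds are grue" before time $t$.*

Take $\varphi$ to say that every real is constructible. If ZFC is consistent, it does not decide $\varphi$ [Jech 2003]. In Gödel's constructible universe efficient inquirers project green. After a Cohen real is added, they project grue.

That the means-ends verdict depends on the hypotheses entertained is well known [Schulte 1999, §8], [Chart 2000]. Here the formulas defining the hypotheses and the background knowledge stay fixed, and only the supply of real numbers changes.

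This also differs from the independence obtained by building an unprovable halting statement into a problem, as in [Sterkenburg 2022], which is unaffected by forcing. By Shoenfield's theorem, forcing cannot change the truth of a $\Pi^1_2$ statement [Jech 2003, Ch. 25]. So the formulas in the proofs of Theorem 7 and Proposition 9 show that it cannot change $\mathrm{mc}(P)$ for a Borel problem, nor $\mathrm{dm}(P)$ when $E$ or $\Theta$ is countable.

For feasibility, one retraction and two observations already give independence. Since "$x$ is not constructible" is $\Pi^1_2$, Section 3.1 yields a Borel problem with deadline 2 such that $\mathrm{dm}(P)\le1$ iff there is a nonconstructible real.

One might suspect that all this happens only where speed and steadiness conflict. But the conflict can be removed. Given problems $(P_a)_{a\in I}$ and a number $n$, let $P^+$ have two kinds of stream:

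1. the streams of green and blue emeralds with at most $n+1$ blue ones, with new hypotheses $N_j$ saying that exactly $j$ are blue;
2. a new signal $a\in I$ followed by a stream of $P_a$, which keeps its hypothesis.

**Lemma 13.** *If $\mathrm{dm}(P_a)\le n$ for all $a$, then $\mathrm{mc}(P^+)=\mathrm{dm}(P^+)=n+1$. For every efficient method $\delta$ for $P^+$ and every $a$, the method $e\mapsto\delta(a*e)$ is data-minimal for $P_a$ and retracts at most $n$ times.*

Apply this to the single Riddle of Theorem 12, with its own value of $\mathrm{dm}$ as the bound. We obtain a problem that provably has fully efficient methods, all of which give the same undecidable verdict after the signal.

## 7. Defining Efficient Methods

Suppose that a Borel problem is known to have an efficient method. Can we define one? Call a method projective if its graph is. **Projective uniformization** is the statement that every projective $Q\subseteq\mathbb R^2$ contains the graph of a projective function with the same domain.

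**Theorem 14.**

1. *For every projective $D\subseteq\mathbb R$ there is a Borel problem that has fully efficient methods, and in which every efficient $\delta$ satisfies $D=\{a:\delta(\langle a\rangle)=H_1\}$. If $D$ is both $\Sigma^1_2$ and $\Pi^1_2$, nine hypotheses and two retractions suffice.*
2. *The following are equivalent in ZFC:*
   - *(i) every Borel problem with an efficient method has a projective efficient method;*
   - *(ii) every Borel problem with a fully efficient method has a projective fully efficient method;*
   - *(iii) projective uniformization.*

Projective uniformization can consistently fail [Lévy 1965]. If every set is constructible, some set that is both $\Sigma^1_2$ and $\Pi^1_2$ is not Lebesgue measurable [Jech 2003, Ch. 25]. Part 1 then gives a problem with at most nine hypotheses in which every efficient method is nonmeasurable.

More generally, suppose that every Borel problem with efficient methods has a universally measurable one. By part 1, all projective sets are Lebesgue measurable, and this implies that an inaccessible cardinal is consistent [Shelah 1984]. In the other direction, projective determinacy implies projective uniformization and the universal measurability of projective sets [Kechris 1995, §§38–39]. By part 2, it implies the supposition.

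## 8. Conclusion

Schulte's two characterizations have similar definitions but very different strength. For Borel problems, a finite bound on retractions is a $\Pi^1_1$ matter, and a Borel method attains it. Adding data-minimality raises the complexity to exactly $\Sigma^1_{2n+1}$ for $n\ge1$ retractions, and makes the existence of projective efficient methods a question of set theory.

The Riddles used here were built for the purpose, and they leave the analysis of the original Riddle intact. They limit what a general theory can deliver. The source of the limit is not Hume's problem, since in $G_n(R)$ the truth is certain after $n+1$ observations. It is the requirement to hold an unrefuted hypothesis while waiting for them.

## 9. Proofs

**Proof of Lemma 5.** (1) I first show by induction on $n$ that $F_n(e',\theta)$ implies $F_n(e,\theta)$ whenever $e\subseteq e'$. This is immediate for $F_0$ and for clause (b). In clause (a), the inductive hypothesis supplies the missing instances $|e|\le k<|e'|$. This gives the first inequality.

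Suppose that $\theta$ is dead at $e'$. Then $F_0(e,\theta)$ holds, and $V_n(e')$ implies $F_{n+1}(e,\theta)$ by clause (b). This gives the second inequality.

(2) For $k\ge d$ we have $c(\varepsilon|k,h(\varepsilon))=0$, so clause (a) never holds. Hence $c(e,\theta)>n+1$ iff $\theta$ is dead at some possible $e'\supseteq e$ with $v(e')>n$. Also, because of the deadline, $c(e,\theta)>0$ iff $\theta$ is dead at some possible $e'\supseteq e$. These equivalences give the formula. The bound follows by downward induction on $|e|$.

(3) Data-minimal methods always conjecture live hypotheses. Conversely, let $\delta$ always do so. If $v(e)\ge m+1$, then by (2) the hypothesis $\delta(e)$ is dead at some possible $e'\supseteq e$ with $v(e')\ge m$. So $\delta$ retracts between $e$ and $e'$. Iterating from $\emptyset$ forces $v(\emptyset)$ retractions. ■

**Proof of Lemma 6.** No record extends another, and records have length at most $n+1$. So there is a deadline $n+1$, and costs can be computed by Lemma 5(2). The proof is by induction on $n$.

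*Base Case, $n=1$.* After any first observation at least two hypotheses are live, so $v=1$ there. Every hypothesis is dead at some record. Hence a live hypothesis has cost 1 at $\emptyset$ if it survives all first observations, and cost 2 otherwise. The hypothesis $O_{ij}$ is dead after $(y,1-j)$. The hypothesis $H_x$ survives all first observations iff $\forall y\,\exists z\,R(x,y,z)$.

*Inductive Step.* Let $n>1$ and $w_p=\mathrm{dm}(G_{n-1}(R_p))$. By the inductive hypothesis, $w_p=n-1$ if $R_p$ is true, and $w_p=n$ otherwise. In particular, $w_{\bot_0}=w_{\bot_1}=n$.

I claim that $v(\langle p\rangle)=w_p$. After an exit, $v=0$. If $e$ is a nonempty possible sequence of $G_{n-1}(R_p)$, then $v(p*e)$ equals the value of $e$ in that problem. So the cost of $(p,\theta)$ at $\langle p\rangle$ is the maximum of 1 and the initial cost of $\theta$ in $G_{n-1}(R_p)$. That initial cost is at least $n-1\ge1$, so the two costs agree. A hypothesis $H_x$ that is live at $\langle p\rangle$ is dead at every such $p*e$, so it costs at least $w_p$. This proves the claim.

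Now consider costs at $\emptyset$. Each $(p,\theta)$ is dead at $\langle\bot_0\rangle$ or at $\langle\bot_1\rangle$, so if live it has cost $n+1$. Each $H_x$ is live, and the first observations that refute it are exactly the pairs $(x,y)$. Sequences of length at least 2 have $v\le n-1$, by the deadline. Therefore
$$c(\emptyset,H_x)=1+\max_y w_{(x,y)}.$$
This equals $n$ if $R_{(x,y)}$ is true for every $y$, that is, if $Q_R(x)$. Otherwise it equals $n+1$. ■

**Proof of Theorem 7.** I use three standard facts from [Kechris 1995].

- *Reflection* (35.10, in dual form). Let $\Psi$ be a property of subsets of a Polish space such that $\{y:\Psi(S_y)\}$ is $\Pi^1_1$ for every analytic set $S$ with sections $S_y$. Then every analytic set with property $\Psi$ is contained in a Borel set with property $\Psi$.
- *Extension* (14.7 and 12.2). A partial function between nonempty Polish spaces whose graph is analytic extends to a total Borel function.
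- *Selection* (18.1 and 21.10). An analytic relation has a universally measurable choice function on its domain.

For $W\subseteq E^{<\omega}$, let $K_W$ be the set of streams in $K$ all of whose initial segments lie in $W$. For $X\subseteq K$, put
$$U(X)=\{e: h\text{ takes at least two values on }X\cap K[e]\},\qquad \Gamma(X)=K_{U(X)}.$$
These operations take analytic sets to analytic sets, uniformly in parameters. So the condition $\Gamma^{n+1}(K)=\emptyset$ is $\Pi^1_1$. For parts 1 and 2, it suffices to show that this condition follows from $\mathrm{mc}(P)\le n$, and that it yields a reliable Borel method with at most $n$ retractions.

*Necessity.* Let $\delta$ be reliable and suppose that $\varepsilon\in\Gamma^{n+1}(K)$. Follow $\varepsilon$ until $\delta$ conjectures $h(\varepsilon)$. The evidence then lies in $U(\Gamma^n(K))$, so it extends to some $\varepsilon'\in\Gamma^n(K)$ with $h(\varepsilon')\ne h(\varepsilon)$. Follow $\varepsilon'$ until $\delta$ conjectures $h(\varepsilon')$, and continue down to $\Gamma^0(K)=K$. This forces $n+1$ retractions.

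*Sufficiency.* Suppose that $\Gamma^{n+1}(K)=\emptyset$. I construct Borel sets $X_0,\dots,X_{n+1}$ with $\Gamma^{n+1-j}(X_j)=\emptyset$, beginning with $X_0=K$.

Given $X_j$ with $j\le n$, the analytic set $U(X_j)$ has the property
$$\Psi(W):\quad \Gamma^{n-j}(K_W)=\emptyset .$$
By Reflection, some Borel $W_j\supseteq U(X_j)$ has it too. Put $X_{j+1}=K_{W_j}$. At the end, $X_{n+1}=\emptyset$.

The relation
$$\{(e,h(\varepsilon)):e\notin W_j,\ \varepsilon\in X_j\cap K[e]\}$$
is analytic and single-valued. Extend it to a total Borel function $f_j$.

On evidence $e$, find the least $j\le n$ such that some initial segment of $e$ lies outside $W_j$. Let $e'$ be the shortest such segment, and put $\delta(e)=f_j(e')$. If there is no such $j$, put $\delta(e)={?}$. This method is Borel.

Along any $\varepsilon\in K$ the index $j$ is eventually defined, because $X_{n+1}=\emptyset$. Afterwards it never increases, and the conjecture changes only when it decreases. So there are at most $n$ retractions. For the final index $j$, either $j=0$ or all initial segments of $\varepsilon$ lie in $W_{j-1}$. In both cases $\varepsilon\in X_j$, so the final conjecture is $h(\varepsilon)$.

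*Part 3.* Let $\delta$ be the Borel method just constructed. Put
$$Z_0=\{e:\exists\tau\in K[e]\ \forall k\ge|e|\ \ \delta(\tau|k)=h(\tau)\},\qquad Z_{i+1}=Z_i\cup\{e:\exists x\ \ e*x\in Z_i\}.$$
These sets are analytic. By reliability, their union is the set of possible sequences. By Selection, there are universally measurable $s_i$ with $e*s_i(e)\in Z_i$ for $e\in Z_{i+1}\setminus Z_i$.

Let $\delta'=\delta$ on $Z_0$. On $Z_{i+1}\setminus Z_i$ let $\delta'(e)=\delta'(e*s_i(e))$, and on impossible sequences let $\delta'={?}$. Universal measurability is preserved by composition and by definition by countably many universally measurable cases. So $\delta'$ is universally measurable.

Every stream in $K$ eventually stays in $Z_0$, so $\delta'$ is reliable. If $\tau$ witnesses $e\in Z_0$, then all longer initial segments of $\tau$ lie in $Z_0$. Hence $\delta'$ satisfies the condition of Theorem 4(1) on $Z_0$, and by induction on every $Z_i$. ■

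**Proof of Theorem 8.** *Upper bound.* All relations here have $a$ as a further argument. The relations "$e$ is possible", "$\theta\in A(e)$" and $F_0$ are $\Sigma^1_1$. So is $V_0$, which says that two distinct hypotheses are live. Hence $F_1$ is $\Sigma^1_2$.

If $n\ge1$ and $F_n$ is $\Sigma^1_{2n}$, then Definition 3 shows that $V_n$ is $\Pi^1_{2n+1}$ and $F_{n+1}$ is $\Sigma^1_{2n+2}$. Finally, $\mathrm{dm}(P_a)\le n$ iff $V_n(\emptyset)$ fails.

*Lower bound.* Every $\Sigma^1_{2n+1}$ subset of $\mathbb R$ has the form $\{a:R_a\text{ is true}\}$ for some Borel $R\subseteq\mathbb R\times\mathbb R^{2n+1}$. Take $P_a=G_n(R_a)$ and apply Lemma 6. ■

**Proof of Proposition 9.** If $\Theta$ is countable, give it the discrete topology. This keeps the Borel sets and makes every $A(e)$ closed. I show by induction that $F_n$ and $V_n$ are $\Sigma^1_2$. Only the step for $V_{n+1}$ needs an argument.

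Call a set a *constraint at $e$* if it has one of these forms:

- $\{h(\varepsilon)\}$, where $\varepsilon\in K[e]$ and $F_n(\varepsilon|k,h(\varepsilon))$ for all $k\ge|e|$;
- $A(e')$, where $e'\supseteq e$ and $V_n(e')$.

Constraints are subsets of $A(e)$, and $F_{n+1}(e,\theta)$ says that some constraint omits $\theta$. So $V_{n+1}(e)$ holds iff there are constraints at $e$ and their intersection is empty.

Countably many constraints already have the same intersection as all of them. If the constraints are closed, this is because $\Theta$ has a countable base. If $E$ is countable, there are only countably many constraints of the second form, and at most two of the first form are needed.

Thus $V_{n+1}(e)$ holds iff there is a sequence of witnesses $\varepsilon$ or $e'$ that define constraints $C_0,C_1,\dots$ such that $\forall\theta\,\exists i\ (\theta\notin C_i)$. That all the witnesses define constraints is $\Sigma^1_2$ by the inductive hypothesis. The last condition is $\Pi^1_1$. So $V_{n+1}$ is $\Sigma^1_2$, and the proposition follows by negating $V_n(\emptyset)$. ■

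**Proof of Theorem 10.** *Upper bounds.* Only sequences of length at most $d$ matter. By Lemma 5(2),
$$V_{m+1}(e)\iff\forall\theta\ \exists e'\supseteq e\ \big(\theta\notin A(e')\wedge V_m(e')\big).\tag{1}$$
For $\theta$ dead at $e$, the forward implication is witnessed by $e'=e$. Both $V_0$ and "$\theta\in A(e)$" are in NP.

Call $e'$ *undecided* if $V_0(e')$. By (1), $V_1(e)$ says that no hypothesis is live at all undecided extensions of $e$. Every undecided sequence extends to a maximal one. Since the evidence is binary, exactly two hypotheses are live at a maximal undecided sequence.

If a family of two-element sets has empty intersection, so do at most three of them: take one set and, for each of its elements, a set that omits it. So $V_1(e)$ holds iff there are three undecided extensions of $e$, not necessarily distinct, with no common live hypothesis. This is a $\Sigma^p_2$ condition.

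By (1), $V_2$ is in $\Pi^p_3$, and inductively $V_n$ is in $\Pi^p_{2n-1}$ for $n\ge2$. Recursion (1) can also be evaluated in polynomial space, since $\mathrm{dm}(P)\le d$.

*Lower bounds.* Let $P$ have evidence items in $\{0,1\}^r$ and deadline $d$. I construct a binary problem $P'$ with $\mathrm{dm}(P')=\mathrm{dm}(P)+1$.

For $e=\langle x_1,\dots,x_j\rangle$, write $\hat e=x_1\,1\,x_2\,1\cdots x_j\,1$. Introduce a new hypothesis $S_e$ for every possible $e$ with $|e|\le d$. The records of $P'$ are as follows, where $w$ is a possible sequence of length $d$ and $i$ is a bit:

- $\hat w\,i$, with hypothesis $h(w)$ if $i=0$ and $S_w$ if $i=1$;
- $\hat e\,x\,0\,w\,i$, where $e$ is a proper initial segment of $w$ and $x\in\{0,1\}^r$ is arbitrary, with hypothesis $h(w)$ if $i=0$ and $S_e$ if $i=1$.

Thus each item is spelled out and then confirmed by a 1 or cancelled by a 0. No record extends another. Pad the records with zeros to a common length. I use Lemma 5(3) in both directions.

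Let $\delta$ be efficient for $P$. In $P'$, conjecture $\delta(e)$ at $\hat e$ and while the next item is being spelled out. This conjecture stays live, because the item may be cancelled. After a cancellation, keep $\delta(e)$ if $|A(e)|=1$, and switch to $S_e$ otherwise. On seeing the bit $i$, conjecture the truth.

Without a cancellation, or if $|A(e)|=1$, this adds at most one retraction to those of $\delta$. In the remaining case it adds at most two. But then $\delta$ has retracted at most $\mathrm{dm}(P)-1$ times up to $e$, since it must retract again on some extension. Hence $\mathrm{dm}(P')\le\mathrm{dm}(P)+1$.

Conversely, let $\delta'$ always conjecture live hypotheses in $P'$. Let $\pi$ fix the old hypotheses and send each $S_e$ to some member of $A(e)$. The hypotheses live at $\hat e$ are the members of $A(e)$ and the $S_{e'}$ with $e'\supseteq e$. So $e\mapsto\pi(\delta'(\hat e))$ conjectures live hypotheses of $P$ up to the deadline, and retracts at least $\mathrm{dm}(P)$ times along some $w$. Then $\delta'$ retracts at least as often along $\hat w$, and one value of $i$ forces another retraction. Hence $\mathrm{dm}(P')\ge\mathrm{dm}(P)+1$.

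Now let $M=\{0,1\}^\ell$ and let $R\subseteq M^{2n-1}$ be given by a Boolean formula. Deciding whether $R$ is true is $\Sigma^p_{2n-1}$-complete for fixed $n$, and PSPACE-complete for variable $n$ [Stockmeyer 1976, Wrathall 1976]. Take $P=G_{n-1}(R)$, with its items coded by bit strings of equal length. A circuit for $P'$ can be written down in polynomial time. By Lemma 6, $\mathrm{dm}(P')\le n$ iff $R$ is true. ■

**Proof of Lemma 11.** Conjecture $h(\gamma_i)$ while the evidence follows $\gamma_i$. If it turns onto $\gamma_{1-i}$ at time $t$, conjecture $h(\gamma_{1-i})$. After "!", follow an efficient method for the anomaly. This method is data-minimal by Theorem 4(1). It retracts at most $1+(m+1)$ times on the side of $\gamma_i$, and at most $2+m$ times on the other side.

Now let $\delta$ be any data-minimal method. For all large $k$ we have $\delta(\gamma_i|k)=h(\gamma_i)$. If "!" comes next, $\delta$ must retract. From there on it is a data-minimal method for a copy of $P_i$, by Theorem 4(1), and so can be forced to retract $m+1$ more times. This makes $m+2$.

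If $\delta$ conjectures another hypothesis on some initial segment of $\gamma_i$, choose $k$ beyond that segment. The total is then at least $m+3$, so $\delta$ is not efficient. ■

**Proof of Theorem 12.** Use the standard interpretation of second-order arithmetic in the ordered field of reals with a predicate for the integers. Number variables range over the nonnegative integers. A real $r$ represents the set
$$\{k:\lfloor 3^{k+1}r\rfloor\equiv1\pmod 3\}.$$
Membership is definable because exponentiation on the natural numbers is. Every set $X$ of natural numbers is represented, namely by $\sum_{k\in X}3^{-k-1}$.

Put the translations of $\neg\varphi$ and $\varphi$ in prenex form. Add dummy variables so that both have $2n+1$ alternating blocks, for a common $n\ge1$, beginning with an existential block and all of the same length $\ell$. Their matrices define elementary relations $R_0,R_1$ over $M=\mathbb R^\ell$. Provably in ZFC, $R_0$ is true iff $\varphi$ fails, and $R_1$ is true iff $\varphi$ holds.

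By Lemma 6, the values of $\mathrm{dm}$ for $G_n(R_0)$ and $G_n(R_1)$ are $n+1$ and $n$ if $\varphi$ holds, and $n$ and $n+1$ if it fails. Apply Lemma 11, noting that $\gamma_0$ and $\gamma_1$ agree before time $t$. ■

**Proof of Lemma 13.** A reliable method can be made to conjecture $N_0,\dots,N_{n+1}$ in turn. Present green emeralds until it conjectures the number of blue ones seen so far, then present a blue one, and repeat. This forces $n+1$ retractions. It forces $n+2$ if the method begins with a hypothesis other than $N_0$.

Conversely, conjecture the current count of blue emeralds, and after a signal $a$ follow an efficient method for $P_a$. This method is data-minimal by Theorem 4(1), and retracts at most $n+1$ times.

An efficient method must therefore begin with $N_0$, which every signal refutes. So it has at most $n$ retractions left after the signal. Its continuation is data-minimal by Theorem 4(1). ■

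**Proof of Theorem 14.** Let $Q\subseteq\mathbb R^2$ be projective with all sections nonempty. Choose $n\ge1$ such that $Q$ is $\Pi^1_{2n}$, and a Borel $R$ such that $Q(a,x)\iff Q_{R_a}(x)$. By Lemma 6, each $P_a=G_n(R_a)$ has $\mathrm{dm}(P_a)=n$.

The problem $P^+$ is Borel, and has fully efficient methods by Lemma 13. By Lemmas 13 and 6, every efficient method $\delta$ for it satisfies, for every $a$,
$$\delta(\langle a\rangle)=H_x\ \text{ for some }x\text{ with }Q(a,x).\tag{2}$$

*Part 1.* Let $Q$ be the graph of the characteristic function of $D$, and apply (2). If $D$ is both $\Sigma^1_2$ and $\Pi^1_2$, then $Q$ is $\Pi^1_2$. So we may take $n=1$ and restrict $R$ to $x\in\{0,1\}$. The hypotheses are then among $H_0,H_1$, the four $O_{ij}$, and $N_0,N_1,N_2$.

*Part 2.* (i)⇒(ii) is immediate.

(ii)⇒(iii). Given a projective relation, add the pair $(a,0)$ whenever its section at $a$ is empty. Call the resulting projective relation $Q$. By (2), a projective efficient method for $P^+$ gives a projective choice function for $Q$. Restrict it to the original domain.

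(iii)⇒(i). Let $P$ be Borel with $\mathrm{dm}(P)=n$. By Lemma 5(1), $v(e)\le n$ for every possible $e$. The relations $F_0,\dots,F_n$ are projective, and (iii) transfers to all Polish spaces by Borel embedding into $\mathbb R$. So there are projective functions $b$ and $s$ such that:

- for possible $e$, the hypothesis $b(e)$ is live and $c(e,b(e))=v(e)$;
- for $\theta\in A(e)$, the stream $s(e,\theta)$ lies in $K[e]$ and has hypothesis $\theta$.

Following the idea of Schulte's proof of his Theorem 17, I attach to each conjecture $\delta(e)$ a stream $\tau_e$ along which it will be kept. Begin with $\delta(\emptyset)=b(\emptyset)$ and $\tau_\emptyset=s(\emptyset,b(\emptyset))$. At a possible $e'=e*x$, proceed as follows.

1. If $e'\subset\tau_e$, keep both the conjecture and the stream.
2. Otherwise, keep the conjecture if it is live at $e'$ with cost $v(e')$, and put $\delta(e')=b(e')$ if not. In either case put $\tau_{e'}=s(e',\delta(e'))$.

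On impossible sequences output "?". The method is projective: $\delta(e)=\theta$ iff some finite sequence of pairs obeys this recursion along $e$ and ends with $\theta$.

By Lemma 5(1), the number $c(e,\delta(e))$ never increases along a stream, and it decreases at every retraction. So $\delta$ retracts at most $n$ times.

Fix $\varepsilon\in K$. From some time $k_0$ on, the conjecture is a fixed $\theta$ of fixed cost $m$. Suppose that $\theta\ne h(\varepsilon)$. Then $m\ge1$. Since $F_m(\varepsilon|k_0,\theta)$ fails, so does clause (a) for $\varepsilon$. Hence $c(\varepsilon|k,h(\varepsilon))\le m-1$ for some $k\ge k_0$, and by Lemma 5(1) this remains true at all later times.

The stream $\tau_{\varepsilon|k}$ has hypothesis $\theta$, so $\varepsilon$ eventually leaves it. At that moment rule 2 applies. The cost $m$ is not minimal, so $\delta$ retracts. This contradicts the choice of $k_0$.

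Thus $\delta$ is reliable. The streams $\tau_e$ witness the condition of Theorem 4(1), so $\delta$ is data-minimal, and hence efficient. ■

[^1]: Schulte's methods output propositions. All that matters for speed and retractions is which hypothesis, if any, the proposition consistently entails; "?" stands for none. As in his proofs, convergence time is the time at which the final conjecture is adopted, so the conjecture on empty evidence counts.
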